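# Sum Capacity to Within a Vanishing Gap in Two Mixed Interference Subregions of the Gaussian X Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the real Gaussian X channel with cross gains $a^2\ge1$, $b^2\le1$ and powers $P_1,P_2$. Praneeth Kumar and Bhashyam showed that multiple access transmission to one receiver is within $\delta$ bits of sum capacity, for all such $b$ and all $P_2$, once $a^2$ exceeds a threshold quadratic in $P_1$. We prove a strictly tighter upper bound, valid throughout this regime, whose threshold is linear in $P_1$. As $P_1\to\infty$, the new threshold is asymptotically optimal for each $\delta\ge1$, and optimal within a factor $e/2$ for each $\delta<1$. For $P_1+1\ge4a^2$ and $b\ne0$, interference alignment meets the bound up to an error that vanishes as $(1+P_2)/(ab)^2\to0$. The sum capacity is then $\frac12\log[(1+P_1)(1+P_2)]+o(1)$. A second formula with vanishing error holds when $P_2/(ab)^2$ and $P_1/a^2$ tend to infinity and $P_1$ obeys two explicit growth restrictions.

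## I. Introduction and problem statement

In the Gaussian X channel, transmitter $j\in\{1,2\}$ has a message $W_{ij}$ of rate $R_{ij}$ for each receiver $i\in\{1,2\}$. The four messages are independent and uniform. The outputs are
$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2,$$
where the noises are independent, $\mathcal N(0,1)$ and memoryless. Transmitter $j$ has average power at most $P_j>0$. We write $C_{sum}$ for the sum capacity under vanishing average error. Logarithms are to base 2.

The degrees of freedom of X channels were found through interference alignment [2]–[4]. Huang, Cadambe and Jafar [5] gave genie-aided upper bounds and the sum capacity under noisy interference. Niesen and Maddah-Ali [6] added further upper bounds. They also obtained a constant-gap approximation, outside an outage set of gains, when the direct links are stronger than the cross links. Prasad and Chockalingam [7] derived outer bounds by removing one message at a time.

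The mixed interference regime consists of $\mathcal R_1=\{a^2\ge1,\ b^2\le1\}$ and $\mathcal R_2=\{a^2\le1,\ b^2\ge1\}$. The closest earlier work is that of Praneeth Kumar and Bhashyam [1]. Let $R_{MAC,1}$ be the sum rate of the multiple access channel (MAC) at receiver 1. Their Theorem 1 states that, for $b^2\le1$ and $a^2>(P_1+1)^2$,
$$C_{sum}-R_{MAC,1}\le\frac12\log\Big(1+\frac{P_1(P_1+1)}{a^2-(P_1+1)^2}\Big).\tag{1}$$
The gap is therefore below $\delta$ when
$$a^2>\frac{(P_1+1)\big[(P_1+1)2^{2\delta}-1\big]}{2^{2\delta}-1}.\tag{2}$$

This raises two questions. How much can the MAC strategy actually lose? What is the sum capacity when that loss is not small? Constant-gap approximations are too coarse to determine the best threshold in (2). We obtain the following results.

1. An upper bound valid on all of $\mathcal R_1$ strictly improves (1). It replaces (2) by a condition linear in $P_1$ (Theorem 1).
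2. For $P_1+1\ge4a^2$ and $b\neq0$, the sum capacity is within $2\log\big(1+\frac{1+P_2}{a^2b^2}\big)$ of $\frac12\log[(1+P_1)(1+P_2)]$ (Theorem 2).
3. The worst loss of the MAC strategy over $b$ and $P_2$ is $\frac12\log(P_1/a^2)+o(1)$ when $a^2\to\infty$ with $4a^2\le P_1=o(a^4)$. For fixed $\delta\ge1$, the best threshold in (2) is asymptotic to $2^{-2\delta}P_1$ as $P_1\to\infty$. For $\delta<1$, a factor of at most $e/2$ remains (Theorem 3).
4. In an explicit asymptotic range with large $P_2$, the sum capacity is $\frac14\log[a^2P_1P_2(b^2P_1+P_2)]+o(1)$ (Theorem 4).
5. Symmetry gives corresponding results for small $|ab|$ and for $\mathcal R_2$.

None of these results needs an outage set or an arithmetic condition on the gains.

## II. Sum capacity bounds in Region $\mathcal R_1$

Throughout this section $(a,b)\in\mathcal R_1$.

### A. MAC strategy at receiver 1 and its worst-case loss

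Sending only $W_{11}$ and $W_{12}$ achieves
$$R_{MAC,1}=\tfrac12\log(1+P_1+a^2P_2).$$
The corresponding rate at receiver 2 is $R_{MAC,2}=\frac12\log(1+b^2P_1+P_2)$. The best possible right-hand sides of (1) and (2) are
$$G(P_1,a)=\sup_{b^2\le1,\ P_2>0}\big(C_{sum}-R_{MAC,1}\big),$$
$$A(P_1,\delta)=\inf\{A\ge1:\ G(P_1,a)\le\delta\text{ whenever }a^2\ge A\}.$$

### B. Sum capacity upper bound $C_U$

Define the increasing function
$$M(p)=\max_{t\le1}\ t(p+4-4t)=\begin{cases}(1+p/4)^2,&0\le p\le4,\\ p,&p\ge4.\end{cases}$$
Let $\tau_\delta$ solve $M(\tau_\delta)=2^{2\delta}$. Thus $\tau_\delta=4(2^\delta-1)$ for $0<\delta\le1$, and $\tau_\delta=2^{2\delta}$ for $\delta\ge1$.

**Theorem 1.** Let $a^2\ge1$ and $b^2\le1$.

(a) The sum capacity satisfies
$$C_{sum}\le\frac12\log\Big(1+P_1+a^2P_2\,M\Big(\frac{P_1+1}{a^2}\Big)\Big)=:C_U.\tag{3}$$
Moreover, with the convention $P_1/0=\infty$,
$$C_{sum}-R_{MAC,1}<\frac12\log M(\rho),\qquad \rho=\min\Big\{\frac{P_1+1}{a^2},\ \frac{P_1}{a^2-1}\Big\}.\tag{4}$$

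(b) If also $a^2\ge\min\{(P_1+1)/\tau_\delta,\ 1+P_1/\tau_\delta\}$, then $C_{sum}-R_{MAC,1}<\delta$.

The proof rests on an entropy inequality.

**Lemma 1.** Let $U$ take finitely many values, let $X,V$ be random vectors in $\mathbb R^n$, and let $Z\sim\mathcal N(0,I_n)$. Suppose that $(U,V)$, $X$ and $Z$ are independent, that $\mathbb E\|X\|^2\le np$ and $\mathbb E\|V\|^2\le nq$, and that $h(X+V|U)$ is finite. Then
$$h(X+V|U)+I(U;V+Z)\le\frac n2\log\big[2\pi e\,(p+qM(p))\big].$$

*Proof.* The case $V=0$ is the maximum entropy bound. Otherwise we may assume $\mathbb EX=0$ and $\mathbb E\|V\|^2=nq>0$.

Put $T=V+Z$. Let $V'$ be a conditionally independent copy of $V$ given $(U,T)$, chosen so that $X$ is independent of $(U,T,V,V')$. Exchanging $V$ and $V'$ preserves the joint law.

Define $m$ by $\mathbb E\langle V,V'\rangle=n(q-m)$. This expectation equals $\mathbb E\|\mathbb E[V|U,T]\|^2$, so $0\le m\le q$. Set
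$$c=1-m/q,\qquad d=2m-m^2/q,\qquad u=m^2/d,$$
with $u=0$ if $m=0$. Then $u\ge m/2$, and
$$\mathbb E\|V'-cV\|^2=\mathbb E\|V-cV'\|^2=nd.\tag{5}$$

By exchangeability, $\mathbb E\langle T-V',V'\rangle=\mathbb E\langle Z,V\rangle=0$. Hence
$$\mathbb E\langle Z,V'-cV\rangle=\mathbb E\langle T-V,V'\rangle=\mathbb E\langle V'-V,V'\rangle=nm.$$
A scalar multiple of $V'-cV$ therefore estimates $Z$ with mean square error $n(1-u)$. Exchangeability and the maximum entropy bound give
$$I(V;T|U,V')=I(V';T|U,V)=I(V';Z|U,V)\ge-\frac n2\log(1-u).$$
Since $I(V;V'|U,T)=0$, the chain rule gives
$$I(V;T|U)=I(V;V'|U)+I(V;T|U,V').$$
The left side is finite. Consequently $u<1$ and
$$I(V;V'|U)\le I(V;T|U)+\frac n2\log(1-u).\tag{6}$$

Next, (5) and data processing give
$$\begin{aligned}h(X+V|U)&=h(X+V|U,V')+I(X+V;V'|U)\\&\le\frac n2\log[2\pi e(p+d)]+I(V;V'|U).\end{aligned}\tag{7}$$
Also $I(U;T)+I(V;T|U)=I(V;T)\le\frac n2\log(1+q)$. Combining this with (6) and (7),
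$$h(X+V|U)+I(U;T)\le\frac n2\log\big[2\pi e(1+q)(1-u)(p+d)\big].$$

Finally, put $t=1-m(1+q)/(2q)\le1$. Then
$$(1+q)(1-u)\le(1+q)(1-m/2)=1+qt,$$
$$(1+q)(1-u)d=(1+q)(d-m^2)=4qt(1-t).$$
Thus $(1+q)(1-u)(p+d)\le p+qt(p+4-4t)\le p+qM(p)$. ∎

*Proof of Theorem 1.* (a) A genie gives $W_{22}$ to receiver 1. After decoding $W_{11}$ and $W_{12}$, this receiver knows $X_2^n$. With fresh standard Gaussian noise $\tilde Z^n$, it forms
$$b(Y_1^n-aX_2^n)+X_2^n+\sqrt{1-b^2}\,\tilde Z^n.$$
This vector has the same joint law with the messages as $Y_2^n$, so the receiver can also decode $W_{21}$. By Fano's inequality,
$$\begin{aligned}n(R_{11}+R_{12}+R_{21})&\le I(W_{11},W_{12},W_{21};Y_1^n|W_{22})+o(n)\\&=h(Y_1^n|W_{22})-h(Z_1^n)+o(n).\end{aligned}\tag{8}$$
Since $X_1^n$ is independent of $(W_{22},X_2^n,Z_2^n)$, we also have
$$nR_{22}\le I(W_{22};X_2^n+Z_2^n)+o(n).\tag{9}$$

Take $\nu\in\{0,1\}$ such that $\sigma^2=a^2-1+\nu>0$. Apply Lemma 1 to
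$$U=W_{22},\qquad X=\frac{X_1^n+\nu Z_1^n}{\sigma},\qquad V=\frac{aX_2^n+(1-\nu)Z_1^n}{\sigma}.$$
Here $\sigma(X+V)=Y_1^n$, while $\sigma(V+Z)$ is $aX_2^n$ plus white Gaussian noise of variance $a^2$. So $I(U;V+Z)$ equals the mutual information in (9). Adding (8) and (9) yields
$$C_{sum}\le\frac12\log\Big(P_1+\nu+(a^2P_2+1-\nu)\,M\Big(\frac{P_1+\nu}{a^2-1+\nu}\Big)\Big).$$
The choice $\nu=1$ is (3). Since $M(p)>1$ for $p>0$, the two choices together give (4).

(b) The hypothesis says that $\rho\le\tau_\delta$, so (4) applies. ∎

**Remark 1.** The difference $h(X+V)-h(V+Z)$ also arises for the Z-interference channel [8], [9]. Submodularity of the entropy of sums [10] bounds it by $\frac n2\log(1+p)$, whereas $M(p)<1+p$ for all $p>0$. Resampling from the posterior is a standard device; it is, for example, one step of the sampler in [11]. The constant 4 was suggested by the Bhattacharyya bound on mixture entropy in [12].

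### C. Sum capacity lower bound $C_L$

**Theorem 2.** Let $a^2\ge1$ and $0<b^2\le1$, and put $\varepsilon=(1+P_2)/(a^2b^2)$.

(a) The sum capacity satisfies
$$C_{sum}\ge\tfrac12\log[P_1(1+P_2)]-\tfrac32\log(1+\varepsilon)=:C_L.\tag{10}$$

(b) If $P_1+1\ge4a^2$, then
$$0\le\tfrac12\log[(1+P_1)(1+P_2)]-C_{sum}\le2\log(1+\varepsilon).$$

*Proof.* (a) The signals carrying $W_{21}$ and $W_{22}$ will lie in translates of one arithmetic progression. Receiver 1 can then remove their sum without separating them. Decoding a sum is the idea of compute-and-forward [13]. We also use MMSE scaling [14] and a change of measure of the kind used for the likelihood encoder [15].

Put $p=P_1/a^2$, $q=P_2$, $g=ab$ and $X=X_1/a$. The channel becomes
$$Y_1/a=X+X_2+Z_1/a,\qquad Y_2=gX+X_2+Z_2.\tag{11}$$
Define
$$N=\varepsilon+\frac1{a^2},\qquad v=\frac{(q-\varepsilon)(1+\varepsilon)}{1+q}.$$

If $v\le N$, then $(1+q)/a^2\le\varepsilon$ gives $1+q\le1+3\varepsilon+\varepsilon^2\le(1+\varepsilon)^3$. If $v\ge p$, then $P_1(1+q)/(1+\varepsilon)\le a^2q$. In both cases $C_L\le R_{MAC,1}$. We may therefore assume $N<v<p$, which also implies $v<q-\varepsilon$.

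Choose $\gamma>1$ so close to 1 that the following rates are positive:
$$R_{11}=\tfrac12\log\frac vN,\quad R_{12}=\tfrac12\log\frac{a^2N}\gamma,\quad R_{21}=\tfrac12\log\frac p{\gamma^3v},\quad R_{22}=\tfrac12\log\frac{q-\varepsilon}{\gamma^3v}.$$
As $\gamma\downarrow1$, their sum tends to $\frac12\log[P_1(1+q)/(1+\varepsilon)]\ge C_L$. In the rest of this proof, signals are vectors of length $n$.

*Codebooks.* Let $B(x)\subset\mathbb R^n$ be the centered ball of radius $\sqrt{nx}$. Take a centered cube containing $B(p+q)$, and identify opposite faces to obtain a torus. Let $\beta(x)$ be the volume of $B(x)$ divided by that of the cube, so that $\beta(x)/\beta(y)=(x/y)^{n/2}$. Set $J=\lceil1/\beta(\gamma^2v)\rceil$.

Draw $\theta$, $D'$, and one point $D_w$ for each value $w$ of $W_{11}$, independently and uniformly on the torus. Every nonzero integer multiple of $\theta$ is uniform.

For each of $W_{21}$ and $W_{22}$, divide $\{0,\dots,J-1\}$ into equal bins, one per message value, discarding the remainder. For $W_{12}$, draw an independent i.i.d. $\mathcal N(0,\varepsilon)$ codebook, and let $F$ be the selected word.

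*Encoding.* Given $W_{11}=w$, transmitter 1 chooses $j$ uniformly among the indices in bin $W_{21}$ for which $D_w+j\theta\in B(p)$. This point is $X$.

Transmitter 2 likewise chooses $j'$ in bin $W_{22}$ with $L=D'+j'\theta\in B(q-\varepsilon)$, and sends the real sum $X_2=L+F$. An encoder that finds no index sends zero.

*Change of measure.* Fix the messages. Suppose the bin of transmitter 1 has $k$ indices, of which $C$ are admissible. The points $D_w+j\theta$ are uniform and pairwise independent. Hence $\mathbb EC=k\beta(p)\ge\frac12\gamma^{n/2}$ and $\operatorname{Var}C\le\mathbb EC$.

On $\{C>0\}$, the triple $(\theta,D_w,j)$ has density $\mathbf 1\{D_w+j\theta\in B(p)\}/C$. Replacing $C$ by $\mathbb EC$ gives a probability law at $L^1$ distance
$$\mathbb E|1-C/\mathbb EC|\le(\mathbb EC)^{-1/2}\to0.$$
Under the new law, $\theta$, $j$ and $X$ are independent and uniform on the torus, the bin and $B(p)$, respectively.

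Make the same replacement for transmitter 2. Under both laws $\theta$ is uniform and the encoders are independent given $\theta$, so the total distance is at most the sum of the two distances. We may thus compute error probabilities with $\theta$, $j$, $j'$, $X$, $L$, the unused points $D_{\hat w}$, the Gaussian codebook and the noises all independent.

*Receiver 1.* It looks for a unique pair $(\hat w,i)$, with $0\le i<2J$, such that
$$Y_1/a-D_{\hat w}-D'-i\theta\in B(\gamma N)$$
on the torus. For $(w,j+j')$ the residual is $F+Z_1/a$, which lies in $B(\gamma N)$ with probability tending to one. For every other pair the residual is uniform. The probability of a false match is at most
$$2J\,2^{nR_{11}}\beta(\gamma N)\le4\gamma^{-n/2}.\tag{12}$$
The receiver thus obtains $W_{11}$ and $F+Z_1/a$. It then decodes $W_{12}$, because $R_{12}<\frac12\log(1+a^2\varepsilon)$.

*Receiver 2.* The quantity $\|Y_2/g-X\|^2/n$ tends in probability to $(1+q)/g^2=\varepsilon<N$. The receiver looks for a unique $(\hat w,i)$, with $0\le i<J$, such that $Y_2/g-D_{\hat w}-i\theta\in B(\gamma N)$. Bound (12) applies again, so it recovers $X$ and $W_{21}$.

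It now has $Y'=L+F+Z_2$. With $\lambda=(q-\varepsilon)/(1+q)$, we have $\|\lambda Y'-L\|^2/n\to v$ in probability. It looks for a unique $i<J$ with $\lambda Y'-D'-i\theta\in B(\gamma v)$. A false match has probability at most $J\beta(\gamma v)\le2\gamma^{-n/2}$. This recovers $W_{22}$.

*Power.* Transmitter 1 always meets its constraint. Since $\|X_2\|^2/n\to q$ in probability, transmitter 2 may send zero whenever its energy would exceed $n\gamma q$, at a vanishing cost in error probability. Fixing a good realization of all random choices gives deterministic codes for powers $(P_1,\gamma P_2)$. Letting $\gamma\downarrow1$ and using the continuity of $C_L$ in $P_2$ proves (10).

(b) Here (3) reads $C_U=\frac12\log[(1+P_1)(1+P_2)]$. Also $1/P_1\le1/a^2\le\varepsilon$, so $C_U-C_L\le2\log(1+\varepsilon)$. ∎

**Remark 2.** The error term cannot be dropped. If $ab=1$, receiver 2 is degraded with respect to receiver 1, and $C_{sum}=R_{MAC,1}$.

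### D. Tightness of the gap bound

**Theorem 3.** (a) If $a^2\to\infty$ with $4a^2\le P_1=o(a^4)$, then
$$G(P_1,a)=\tfrac12\log(P_1/a^2)+o(1).$$
If $a^2>1$ and $P_1\le ea^2$, then
$$\Big(1-\frac9{|a|}\Big)\frac{P_1\log e}{2e\,a^2}\le G(P_1,a)\le\frac{P_1\log e}{4(a^2-1)}.\tag{13}$$

(b) Fix $\delta>0$ and let $P_1\to\infty$. If $\delta\ge1$, then $A(P_1,\delta)/P_1\to2^{-2\delta}$. If $\delta<1$, then
$$\frac2e-o(1)\le\frac{\tau_\delta A(P_1,\delta)}{P_1}\le1+o(1).$$

*Proof.* (a) The upper bounds follow from (4), using $M(\rho)\le(1+\rho/4)^2$ for (13). For the lower bounds take $b=1$, and write $p=P_1/a^2$.

First let $P_1\ge1$ and choose $P_2=\sqrt{P_1}$. Then $\varepsilon\le2\sqrt{P_1}/a^2$, and
$$1+P_1+a^2P_2\le a^2(1+P_2)\big(1+\sqrt{P_1}/a^2\big).$$
Theorem 2(a) gives
$$G(P_1,a)\ge\tfrac12\log p-2\log\big(1+2\sqrt{P_1}/a^2\big),\tag{14}$$
which proves the first claim.

Now let $p\le e$ and choose $P_2=|a|$, so that $\varepsilon\le2/|a|$. For a fraction $p/e$ of the time, use Theorem 2(a) with transmitter 1 at power $ea^2$. In the remaining time send only $W_{12}$. Since $a^2(1+P_2)\ge1+a^2P_2$, this achieves at least
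$$\tfrac12\log(1+a^2P_2)+\frac p{2e}(1-3\varepsilon)\log e.$$
On the other hand, $R_{MAC,1}\le\frac12\log(1+a^2P_2)+\frac p{2|a|}\log e$. Subtracting and using $6+e<9$ proves (13).

(b) Theorem 1(b) gives $\limsup A(P_1,\delta)/P_1\le1/\tau_\delta$. For the other direction, define the strictly increasing function
$$f(p)=\begin{cases}\frac p{2e}\log e,&p\le e,\\ \frac12\log p,&p\ge e.\end{cases}$$
By (13) and (14), $\liminf G(P_1,\sqrt{P_1/p})\ge f(p)$ for each fixed $p$. Hence $\liminf A(P_1,\delta)/P_1\ge1/f^{-1}(\delta)$.

For $\delta\ge1$ we have $f^{-1}(\delta)=\tau_\delta$. For $\delta<1$ it suffices to check that $f(e\tau/2)\ge\log(1+\tau/4)$ for $0\le\tau\le4$. On $[0,2]$ this is $\ln(1+\tau/4)\le\tau/4$. On $[2,4]$ it is $(1+\tau/4)^2\le e\tau/2$, which holds at both endpoints and hence throughout by convexity. ∎

**Remark 3.** The whole range of (1) lies within that of (13). For large $a^2$, the worst loss there has order $P_1/a^2$, while the right side of (1) has order at least $P_1(P_1+1)/a^2$.

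### E. Sum capacity for large $P_2$

When $P_2$ is much larger than $a^2b^2$, the scheme of Theorem 2 is no longer near optimal. Aligning interference at both receivers gives a different formula.

**Theorem 4.** Consider a sequence of channels with $a^2\ge1$ and $0<b^2\le1$ along which
$$\frac{P_1}{a^2}\to\infty,\qquad\frac{P_2}{a^2b^2}\to\infty,\qquad\frac{P_1}{a^6b^4}\to0,\qquad\frac{P_1^2}{a^6b^2P_2}\to0.\tag{15}$$
Then
$$C_{sum}=\tfrac14\log\big[a^2P_1P_2(b^2P_1+P_2)\big]+o(1).\tag{16}$$

*Proof.* The converse uses genie arguments from [5] and [6, Lemma 10], and the alignment pattern is that of [4], [6]. The new step is to match the converse with no constant loss.

Use the notation of (11), and set
$$\kappa=\tfrac12\log2\pi e,\qquad s=\sqrt{2\pi e}\,\Big(\frac{pq}{g^2p+q}\Big)^{1/4},\qquad\zeta=\frac{\sqrt p}{|g|s}.$$
By (15), $s\to\infty$ and $\zeta\to0$. Also $s^2\le2\pi e\min\{\sqrt p,\sqrt q/|g|\}$. In particular, $\sqrt p=\zeta|g|s=o(\sqrt q)$.

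*Converse.* Let $S=X_2^n+Z_2^n$ and $I_0=I(W_{12};S|W_{22})$. Up to $o(n)$ terms,
$$\begin{aligned}n(R_{11}+R_{12}+R_{21})&\le I_0+\tfrac n2\log(1+P_1+a^2),\\ n(R_{21}+R_{22})&\le nR_{MAC,2}-I_0,\\ n(R_{11}+R_{12}+R_{22})&\le nR_{MAC,1}.\end{aligned}$$
For the first line, add $S$ to the observation in (8) and use $h(Y_1^n|S,W_{22})\le h(Y_1^n-aS)$. For the second, use the chain rule and
$$I(W_{11},W_{12};Y_2^n|W_{21},W_{22})\ge I(W_{12};Y_2^n|W_{11},W_{21},W_{22})=I_0.$$
For the third, give $W_{21}$ to receiver 1. It then recovers $X_1^n$ and can simulate $Y_2^n$, since $a^2\ge1$.

Adding the three lines gives $2C_{sum}\le R_{MAC,1}+R_{MAC,2}+\frac12\log(1+P_1+a^2)$. As $p\to\infty$ and $p=o(q)$, this is the upper bound in (16).

*Inputs.* Choose integers $K\to\infty$ so slowly that $K^{10}\zeta\to0$ and $K^{10}/s\to0$. Put
$$Q=\lceil K\sqrt p/s\rceil,\qquad Q_1=\lceil K^2s\rceil,\qquad Q_2=KQ_1.$$
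For a number $\xi\in[K^{-4},2K^{-4}]$ chosen below, take independent scalar variables as follows.

- $U_1$ is an $\mathcal N(0,p')$ variable rounded to the nearest point of $s\mathbb Z$.
- $U_2$ is uniform on $s\{0,\dots,Q-1\}$.
- $V_i$ is uniform on $s\xi\{0,\dots,Q_i-1\}$, for $i=1,2$.
- $F$ is uniform on $[0,1/K]$, and $X_c\sim\mathcal N(0,q')$.

The inputs are
$$X=U_1+V_1,\qquad X_2=U_2+gV_2+F+X_c.$$
They differ from their Gaussian parts by at most $O(s+s^2/K^2)=o(\sqrt p)$ and $O(K\zeta|g|s+|g|s^2/K)=o(\sqrt q)$, respectively. The power constraints therefore hold strictly for some $p'=(1-o(1))p$ and $q'=(1-o(1))q$.

Use independent i.i.d. codebooks. Both receivers first decode $X_c$. Receiver 1 then decodes $(V_1,V_2,F)$ and receiver 2 decodes $(U_1,U_2)$, each treating the rest as noise. Standard random coding gives
$$C_{sum}\ge I_V+I_U+\min_{i=1,2}I(X_c;Y_i),\tag{17}$$
where $I_V=I(V_1,V_2,F;Y_1|X_c)$ and $I_U=I(U_1,U_2;Y_2|X_c)$.

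*Choice of $\xi$.* We need two properties.

(i) Distinct values of $(U_1,U_2,V_1+V_2)$ give values of $gU_1+U_2+g(V_1+V_2)$ at least $K$ apart.

(ii) The density $\varphi$ of $(V_1+F)/s$ modulo 1 satisfies $\int\varphi^2=1+o(1)$.

Draw $\xi$ uniformly from its interval. For an integer $j\ne0$, the density of $j\xi$ modulo 1 is at most $1+K^4/|j|$.

A difference in (i) has the form $gs(i_1+j\xi+i_2/g)$, with $i_1\in\mathbb Z$, $|j|<Q_1+Q_2$ and $|i_2|<Q$. If $j=0$, its modulus is eventually at least $s\ge K$, because $Q=o(|g|)$. For fixed $j\ne0$ and $i_2$, the probability that some $i_1$ makes the modulus less than $K$ is at most $4K^5/(|g|s)$. By a union bound, (i) fails with probability $O(K^9\zeta)\to0$.

For (ii), let $\Lambda$ be the triangular density on the circle of the difference of two independent copies of $F/s$. It has $\Lambda(0)=Ks$, and
$$\int\varphi^2=Q_1^{-2}\sum_{0\le j,j'<Q_1}\Lambda((j-j')\xi).$$
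Therefore
$$\mathbb E_\xi\int\varphi^2\le\frac{Ks}{Q_1}+1+\frac{2K^4(1+\ln Q_1)}{Q_1}=1+o(1).$$
Since $\int\varphi^2\ge1$, Markov's inequality gives (ii) with probability tending to one. Fix $\xi$ with both properties.

*Entropy estimates.* If $\Xi$ is integer valued and $\mathbb E|\Xi|\to0$, then $H(\Xi)\to0$, by comparison with a two-sided geometric law. We use this in two ways.

First, suppose a discrete signal has values at least $D$ apart and is observed in additive noise $N'$ with $\mathbb E|N'|/D\to0$. Its conditional entropy tends to zero, because the observation and the integer nearest to $N'/D$ determine it.

Second, $\mathbb E\big|\lfloor(U_1+U_2)/(sQ)\rfloor\big|=\mathbb E|U_1|/(sQ)\to0$. Splitting $(U_1+U_2)/s$ into quotient and remainder modulo $Q$ gives the first bound below. The second is the usual quantization bound.
$$H(U_1+U_2)\le\log Q+o(1),\qquad H(U_1)\ge\kappa+\tfrac12\log p'-\log s.\tag{18}$$

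Property (i) now yields
$$I_U=H(U_1)+\log Q-o(1).\tag{19}$$

In $Y_1/a-X_c$, the values of $gV_2$ are at least $\sqrt p/(K^4\zeta)$ apart, and the remaining terms have mean modulus $O(K\sqrt p)$. Hence
$$\begin{aligned}h(Y_1/a\,|X_c)&\ge\log Q_2+h(U_1+U_2+V_1+F)-o(1)\\&\ge\log Q_2+H(U_1+U_2)+h\big((V_1+F)\bmod s\big)-o(1).\end{aligned}$$
The second step splits the sum into its residue modulo $s$ and its lattice part. By Jensen's inequality and (ii), the last entropy is at least $\log s-o(1)$. Subtracting $h(U_1+U_2+Z_1/a)\le H(U_1+U_2)+\kappa-\log|a|$ gives
$$I_V\ge\log(|a|sQ_2)-\kappa-o(1).\tag{20}$$

The same upper bound, together with $h(Y_1/a)\ge h(X_c)$ and (18), gives
$$I_V+I(X_c;Y_1)\ge\log|a|+\tfrac12\log q-\log Q-o(1).\tag{21}$$

For receiver 2, let $\Omega$ be independent and uniform on $[-s/2,s/2)$. Then $h(U_1+\Omega)=H(U_1)+\log s$. By (18) and the entropy power inequality,
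$$h(gU_1+g\Omega+X_c)\ge\kappa+\tfrac12\log(g^2p'+q').$$
Removing $g\Omega$ lowers this entropy by at most $I(\Omega;g\Omega+X_c)\le\frac12\log(1+g^2s^2/q')=o(1)$. Also $h(Y_2)\ge h(gU_1+X_c)$, and
$$h\big(g(V_1+V_2)+F+Z_2\big)\le\log(Q_1+Q_2)+\kappa+o(1).$$
It follows that
$$I_U+I(X_c;Y_2)\ge\tfrac12\log(g^2p+q)-\log Q_2-o(1).\tag{22}$$

Add (19) to (21), and (20) to (22). With (17) and (18), this gives
$$C_{sum}\ge\log|a|+\min\Big\{\tfrac12\log(pq)+\kappa-\log s,\ \ \tfrac12\log(g^2p+q)+\log s-\kappa\Big\}-o(1).$$
By the choice of $s$, both entries equal $\frac14\log[pq(g^2p+q)]$. This proves (16). ∎

**Remark 4.** Fix $b\ne0$, and let $a^2\to\infty$ with $P_1/a^2\to\infty$ and $P_1=o(a^4)$. Theorem 2 determines $C_{sum}$ up to $o(1)$ when $P_2/a^2\to0$, and Theorem 4 does so when $P_2/a^2\to\infty$.

### F. Comparison with earlier upper bounds

(1) Since $M(\rho)<1+\rho\le1+P_1/(a^2-1)$, bound (4) is strictly smaller than (1) wherever (1) applies.

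(2) For $b\ne0$, taking $aX_2$ and $bX_1$ as the two inputs gives an equivalent channel with parameters
$$(a,b,P_1,P_2)\mapsto(1/b,\ 1/a,\ a^2P_2,\ b^2P_1).$$
This map preserves $\mathcal R_1$, $C_{sum}$ and $R_{MAC,1}$. It turns (1) into Theorem 2(a) of [1], which is therefore strictly improved as well. It also transfers Theorems 2 and 4 to small $|ab|$. For example, if $b^2(1+a^2P_2)\ge4$, then
$$0\le\tfrac12\log[(1+a^2P_2)(1+b^2P_1)]-C_{sum}\le2\log\big(1+a^2b^2(1+b^2P_1)\big).$$

(3) The bound of [5] closest to (3) is
$$C_{HCJ}=\tfrac12\log\Big(1+P_1+\frac{a^2P_2}{1+P_2}\Big)+\tfrac12\log\Big(1+P_2+\frac{b^2P_1}{1+P_1}\Big).$$
Deleting the term containing $b$ leaves (3) with $1+p$ in place of $M(p)$. Hence $C_U<C_{HCJ}$ throughout $\mathcal R_1$.

## III. Sum capacity bounds in Region $\mathcal R_2$

Relabeling both transmitters and both receivers exchanges $a$ with $b$ and $P_1$ with $P_2$. All results of Section II carry over. We record the counterparts of (3) and Theorem 2(b).

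**Theorem 5.** If $a^2\le1\le b^2$, then
$$C_{sum}\le\frac12\log\Big(1+P_2+b^2P_1\,M\Big(\frac{P_2+1}{b^2}\Big)\Big).$$
If also $a\ne0$ and $P_2+1\ge4b^2$, this bound equals $\frac12\log[(1+P_1)(1+P_2)]$ and exceeds $C_{sum}$ by at most $2\log\big(1+\frac{1+P_1}{a^2b^2}\big)$.

## IV. Numerical results

The first table gives thresholds on $a^2$ that guarantee a gap below $\delta$ for all $b^2\le1$ and all $P_2$.

| $\delta$ | $P_1$ | Threshold (2) | Theorem 1(b) |
|---|---|---|---|
| 0.2 | 0.5 | 4.60 | 1.85 |
| 0.2 | 10 | 466 | 17.9 |
| 1 | 10 | 158 | 2.75 |
| 1 | 100 | 13568 | 25.25 |

The second table takes $b=0.75$, $P_2=10$ and $P_1=4a^2$. Each entry is a bound minus $R_{MAC,1}$, in bits. Of the three bounds in [1], only $R_{MAC,1}+\frac12\log(1+b^2P_1)$ applies here.

| $a^2$ | $C_L$ | $C_U$ | $C_{HCJ}$ | Bound of [1] |
|---|---|---|---|---|
| $10^3$ | 0.784 | 0.827 | 1.010 | 5.57 |
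| $10^4$ | 0.821 | 0.827 | 1.010 | 7.23 |
| $10^5$ | 0.825 | 0.827 | 1.010 | 8.89 |

Lower bounds are rounded down. Upper bounds and thresholds are rounded up.

## V. Conclusions

In $\mathcal R_1$, a value of $a^2$ linear in $P_1$ makes the MAC strategy $\delta$-optimal for all $b$ and $P_2$. As $P_1\to\infty$, linear growth is also necessary, and for $\delta\ge1$ the optimal coefficient is $2^{-2\delta}$. In the asymptotic ranges of Theorems 2 and 4, interference alignment attains the sum capacity up to a vanishing error.

We have not determined the sum capacity exactly at finite parameters, or up to $o(1)$ when $P_2$ is comparable to $a^2b^2$. The factor $e/2$ between the two sides of (13) also remains open.
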